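# The Price of Local Estimation in the Gaussian Functional Concurrent Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the unknown function $\beta$ of the functional concurrent model can be estimated in the supremum norm on $\mathbb R$ from $n$ fully observed pairs of curves. The covariate and the noise are independent centered Gaussian random functions with unknown covariances, whose suprema have bounded second moments. We assume $|\beta|\le\min(1,v^\gamma)$, where $v$ is the variance function of the covariate. The best worst-case rate of the functional ridge estimator is then $n^{-g/(2g+2)}$, with $g=\min(\gamma,1)$. Among all estimators whose value at $t$ uses only the data within a prescribed distance of $t$, the best rate is $n^{-\gamma/(2\gamma+2)}$. The minimax rate is $n^{-\gamma/(2\gamma+1)}$, with no logarithmic factor. It is attained, without any smoothness assumption beyond continuity, by an estimator that first reconstructs the noise curves.

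**Keywords:** concurrent model; ridge regression; minimax lower bound; supremum norm; generic chaining.

## 1 Introduction

When both variables of a regression are curves, one of the simplest ways to link them is the Functional Concurrent Model (FCM)

$$Y(t)=\beta(t)\,X(t)+\epsilon(t),\qquad t\in\mathbb R. \tag{1}$$

It is a varying coefficient model in the sense of Hastie and Tibshirani [1993], and $\beta$ is often estimated by kernel smoothing (Wu et al. [1998]) or by local polynomials (Zhang and Lee [2000]).

Hilgert et al. [2015] considered (1) for continuous functions vanishing at infinity. The variance $v(t)=\mathbb E[X(t)^2]$ then tends to zero, so the problem is ill-posed. They proposed a ridge estimator, stated its consistency in the supremum norm, and left open the rate and the choice of the regularization parameter. In both of their examples (Propositions 3.2 and 3.3 there), $\beta=v^\gamma$ with $\gamma>2$.

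Manrique et al. [2018] later obtained rates in $L^2$ for ridge estimators. On a compact interval, Basu and Otto [2026] use the supremum norm to test for parameter changes, and Kneip et al. [2026] give rates in a model with an added historical term and a positive variance. We know of no lower bound or minimax rate in the supremum norm when $v$ vanishes at infinity.

The goal of this paper is to find how far the ridge estimator can be improved in that setting. We take $X$ and $\epsilon$ Gaussian, with a bound on the second moments of their suprema, and we assume $|\beta|\le\min(1,v^\gamma)$ for some $\gamma>0$. The exact orders of the worst-case error are as follows.

| Estimators | Best rate |
|---|---|
| ridge, even with an oracle parameter | $n^{-g/(2g+2)}$, $g=\min(\gamma,1)$ |
| local, with any prescribed window | $n^{-\gamma/(2\gamma+2)}$ |
| all | $n^{-\gamma/(2\gamma+1)}$ |

For $\gamma>2$ the three rates are distinct: ridge stops at $n^{-1/4}$, while the optimum is faster than $n^{-2/5}$. The first gap is an instance of the familiar saturation of Tikhonov regularization, and the last exponent is the classical one under a source condition (Engl et al. [1996]). The main result is the second gap. No smoothness ties the values of $\beta$ together, and yet an optimal estimator of $\beta(t)$ must use observations arbitrarily far from $t$.

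The reason is that a bounded Gaussian function can take $e^{c/v}$ independent values at points where its variance is $v$. Some of these values are spuriously correlated with the noise, an effect known in high-dimensional regression (Fan et al. [2012]). We prove that no local procedure can distinguish this correlation from signal, and that it can be removed by following the noise through other time points.

Gaining efficiency from errors that are correlated across regressions is the idea of Zellner [1962]. Chaining has been used to build procedures by Cesa-Bianchi and Lugosi [1999] and by Bartl and Mendelson [2025]. Cai [2008] showed that coordinatewise rules pay a logarithmic price for adaptation in the Gaussian sequence model. Here the price is a power of $n$, and it is paid even when $\gamma$ and both covariances are known.

## 2 General Hypotheses and Estimators

We write $\|f\|=\sup_t|f(t)|$ on the space $C_0(\mathbb R)$ of continuous functions vanishing at infinity. Let $(X_i,Y_i)_{i\le n}$, $n\ge2$, be an i.i.d. sample of (1). Bold letters denote sample vectors, as in $\mathbf X(t)=(X_1(t),\dots,X_n(t))$, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. The letters $C,c$ denote positive absolute constants. The symbols $\lesssim,\gtrsim,\asymp$ refer to large $n$ and hide constants depending only on $\gamma$ and $L$.

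### General Hypotheses

Fix $\gamma>0$ and $L\ge1$.

**(G1)** $X$ and $\epsilon$ are independent centered Gaussian random elements of $C_0(\mathbb R)$, with $\mathbb E\|X\|^2\le L^2$, $\mathbb E\|\epsilon\|^2\le L^2$, and $v(t)>0$ for all $t$.

**(G2)** $\beta\in C_0(\mathbb R)$ and $\|\beta\|\le1$.

**(G3)** $|\beta(t)|\le v(t)^\gamma$ for all $t$.

Let $\mathcal M$ be the class of models satisfying (G1)–(G3). An estimator is a measurable $C_0(\mathbb R)$-valued function of the sample, and its risk is

$$\mathcal R_n(\hat\beta)=\sup_{\mathcal M}\mathbb E\|\hat\beta-\beta\|.$$

An estimator has *range* $h\in[0,\infty)$ if, for each $t$, $\hat\beta(t)$ is a measurable function of the sample curves restricted to $[t-h,t+h]$. It is *local* if it has some finite range, which may depend on $n$, and *pointwise* if it has range $0$. Smoothers with a compactly supported kernel and a given bandwidth are local.

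### The Estimators

The ridge estimator of Hilgert et al. [2015] is the pointwise estimator

$$\hat\beta_\lambda(t)=\frac{\langle\mathbf X(t),\mathbf Y(t)\rangle}{|\mathbf X(t)|^2+\lambda},\qquad\lambda>0. \tag{2}$$

Our estimator first builds a reconstruction $\hat{\boldsymbol\epsilon}(t)$ of $\boldsymbol\epsilon(t)$. Split the sample into groups $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. A subscript indicates restriction to a group.

*Step 1: distances.* Estimate the noise metric $d(s,t)=(\mathbb E[(\epsilon(s)-\epsilon(t))^2])^{1/2}$ by the bounded continuous function

$$\hat d(s,t)=(\#A)^{-1/2}\min_{|b|,|b'|\le1}\big|\mathbf Y_A(s)-b\,\mathbf X_A(s)-\mathbf Y_A(t)+b'\,\mathbf X_A(t)\big|.$$

*Step 2: nets.* Put $J=\lceil\log_2n\rceil$. Consider the sequences $T=(T_0,\dots,T_J)$ of nonempty subsets of $\mathbb Q$ with $\#T_k\le2^{2^k}$, and set

$$\hat\Gamma(T)=\sup_t\sum_{k=0}^J2^{k/2}\,\hat d(t,T_k),\qquad \hat d(t,T_k)=\min_{s\in T_k}\hat d(t,s).$$

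There are countably many such sequences. In a fixed enumeration, select the first with $\hat\Gamma(T)<\inf\hat\Gamma+1$. For $s\in T_J$ put $s_J=s$. For $k<J$, let $s_k$ be the smallest minimizer of $\hat d(s,\cdot)$ in $T_k$.

*Step 3: projections.* Let $P_t$ be the orthogonal projector onto the span of $\mathbf X_B(t)$. For $s\in T_J$, start from $r_{-1}=0$ and define

$$r_k=(I-P_{s_k})\mathbf Y_B(s_k)+P_{s_k}r_{k-1}\quad(0\le k\le J),\qquad r(s)=r_J .$$

Thus $r_k$ is the projection of $r_{k-1}$ onto the observed line $\mathbf Y_B(s_k)+\mathbb R\,\mathbf X_B(s_k)$. This line contains $\boldsymbol\epsilon_B(s_k)$.

*Step 4: interpolation.* With $w_s(t)=\big(\hat d(t,T_J)+n^{-1/2}-\hat d(t,s)\big)_+$, set

$$\hat{\boldsymbol\epsilon}_B(t)=\frac{\sum_{s\in T_J}w_s(t)\,r(s)}{\sum_{s\in T_J}w_s(t)} .$$

The denominator is at least $n^{-1/2}$. Exchanging the two groups gives $\hat{\boldsymbol\epsilon}_A$, and hence a continuous function $\hat{\boldsymbol\epsilon}:\mathbb R\to\mathbb R^n$. The construction is measurable, since the suprema may be taken over $\mathbb Q$. It uses neither $\gamma$ nor $L$.

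Where $\mathbf X(t)\ne0$, define

$$\beta^{LS}(t)=\frac{\langle\mathbf X(t),\mathbf Y(t)\rangle}{|\mathbf X(t)|^2},\qquad 
\tilde\beta(t)=\frac{\langle\mathbf X(t),\mathbf Y(t)-\hat{\boldsymbol\epsilon}(t)\rangle}{|\mathbf X(t)|^2}. \tag{3}$$

For $a>0$ let $\chi_a(t)=\min\{1,(|\mathbf X(t)|/a-1)_+\}$. The products $\chi_a\beta^{LS}$ and $\chi_a\tilde\beta$, set to zero where $\chi_a=0$, are continuous with compact support. The first is a pointwise estimator.

## 3 Asymptotic Properties

**Theorem 3.1.** *Let $\gamma>0$, $L\ge1$ and $g=\min(\gamma,1)$. Over the class $\mathcal M$ defined by (G1)–(G3), the following hold.*

*(i) Among all estimators,*
$$\inf_{\hat\beta}\mathcal R_n(\hat\beta)\asymp n^{-\gamma/(2\gamma+1)}.$$
*This order is attained by $\chi_a\tilde\beta$ with $a^2=n^{1-1/(2\gamma+1)}$.*

*(ii) Among local estimators,*
$$\inf_{\hat\beta\ \mathrm{local}}\mathcal R_n(\hat\beta)\asymp n^{-\gamma/(2\gamma+2)}.$$
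*This order is attained by $\chi_a\beta^{LS}$ with $a^2=n^{1-1/(2\gamma+2)}$.*

*(iii) For the ridge estimator,*
$$\inf_{\lambda>0}\mathcal R_n(\hat\beta_\lambda)\asymp\sup_{\mathcal M}\mathbb E\inf_{\lambda>0}\|\hat\beta_\lambda-\beta\|\asymp n^{-g/(2g+2)}.$$
*This order is attained at $\lambda=n^{1-1/(2g+2)}$.*

The proof is given in Section 3.3, after its two main ingredients. We use two published results.

**(F1) Matrix deviation inequality.** Let $W$ be a centered Gaussian process with continuous paths on a subset of a Euclidean space, with $\mathbb E\sup W^2\le w^2$. Let $\mathbf W$ be a vector of $m$ independent copies, and put

$$D(W)=\sup_z\Big|\,|\mathbf W(z)|-\big(m\,\mathbb E[W(z)^2]\big)^{1/2}\Big|.$$

Then $\|D(W)\|_{L^p}\le Cw\sqrt p$ for all $p\ge1$.

For a finite index set and $p=1$ this follows from Vershynin [2018, Theorem 9.1.1]. Gaussian concentration gives the other values of $p$, because $D(W)$ is a $w$-Lipschitz function of a standard Gaussian matrix. Monotone convergence gives the general case.

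**(F2) Majorizing measure theorem** (Talagrand [1987; 2014, Theorem 2.4.1]). Let $W$ be a centered Gaussian process on a countable set, with canonical metric $d$. There are nonempty subsets $T_k$, $k\ge0$, with $\#T_k\le2^{2^k}$ and

$$\sup_t\sum_{k\ge0}2^{k/2}d(t,T_k)\le C\,\mathbb E\sup_t W(t).$$

### 3.1 Reconstruction of the Noise

The vector $\boldsymbol\epsilon(t)$ has length of order $\sqrt n$. It can be recovered up to a bounded error, at all $t$ simultaneously.

**Theorem 3.2.** *Under (G1) and (G2), the error $\Omega_n=\sup_t|\hat{\boldsymbol\epsilon}(t)-\boldsymbol\epsilon(t)|$ satisfies*

$$\|\Omega_n\|_{L^p}\le CLp\qquad\text{for all }n\ge2,\ p\ge1 .$$

*Moreover, whenever $\mathbf X(t)\neq0$,*

$$|\tilde\beta(t)-\beta(t)|\le\frac{\Omega_n}{|\mathbf X(t)|}. \tag{4}$$

**Proof.** Inequality (4) follows from (3) by the Cauchy–Schwarz inequality. For the moment bound it suffices to treat $\hat{\boldsymbol\epsilon}_B$, since we only use that both group sizes lie in $[n/3,n]$.

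*Distances.* For $|b|,|b'|\le1$ consider

$$\begin{aligned}W(s,t,b,b')&=Y(s)-bX(s)-Y(t)+b'X(t)\\&=\epsilon(s)-\epsilon(t)+(\beta(s)-b)X(s)-(\beta(t)-b')X(t).\end{aligned}$$

By independence its variance is at least $d(s,t)^2$. Equality holds at $(b,b')=(\beta(s),\beta(t))$, which is an allowed value by (G2). Also $\sup|W|\le2\|\epsilon\|+4\|X\|$. Applying (F1) to group $A$ gives

$$\Delta:=\sqrt n\,\sup_{s,t}|\hat d(s,t)-d(s,t)|\le\sqrt3\,D(W),\qquad\|\Delta\|_{L^p}\le CL\sqrt p .$$

*Nets.* We have $n\le2^J<2n$, so $\sum_{k\le J}2^{k/2}\le5\sqrt n$. Apply (F2) to $\epsilon$ on $\mathbb Q$. Since $d$ is continuous, we get $\inf\hat\Gamma\le CL+5\Delta$. For the selected sequence $T$, the variable $G=\hat\Gamma(T)+5\Delta$ therefore satisfies $\|G\|_{L^p}\le CL\sqrt p$. It depends only on group $A$, and

$$\sum_{k=0}^J2^{k/2}d(s,s_k)\le G\qquad\text{for all }s\in T_J. \tag{5}$$

*Projections.* Since $(I-P_t)\mathbf Y_B(t)=(I-P_t)\boldsymbol\epsilon_B(t)$, the recursion gives

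$$\boldsymbol\epsilon_B(s_k)-r_k=P_{s_k}\big(\boldsymbol\epsilon_B(s_k)-r_{k-1}\big).$$

Projectors are contractions, so by induction

$$|\boldsymbol\epsilon_B(s)-r(s)|\le|P_{s_0}\boldsymbol\epsilon_B(s_0)|+\sum_{k=1}^J\big|P_{s_k}\big(\boldsymbol\epsilon_B(s_k)-\boldsymbol\epsilon_B(s_{k-1})\big)\big|. \tag{6}$$

Condition on group $A$ and on all the $X_i$. The nets and projectors are then fixed, and the law of $\boldsymbol\epsilon_B$ is unchanged. Each $P_x$ has rank at most one. Hence $|P_x(\boldsymbol\epsilon_B(x)-\boldsymbol\epsilon_B(y))|$ is the absolute value of a centered normal variable with variance at most $d(x,y)^2$. The same holds for $|P_x\boldsymbol\epsilon_B(x)|$, with variance at most $L^2$.

Let $U\ge0$ be the smallest number such that $|P_x\boldsymbol\epsilon_B(x)|\le UL$ for all $x\in T_0$ and

$$|P_x(\boldsymbol\epsilon_B(x)-\boldsymbol\epsilon_B(y))|\le U2^{k/2}d(x,y)\qquad\text{for all }1\le k\le J,\ (x,y)\in T_k\times T_{k-1}.$$

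There are at most $4^{2^k}$ conditions at level $k$. The conditional probability that $U>z$ is thus at most

$$\min\Big\{1,\ 2\sum_{k\ge0}\big(4e^{-z^2/2}\big)^{2^k}\Big\}\le16\,e^{-z^2/2},$$

and the conditional $L^p$ norm of $U$ is at most $C\sqrt p$. By (5), (6) and the triangle inequality for $d$,

$$\max_{s\in T_J}|\boldsymbol\epsilon_B(s)-r(s)|\le U(L+3G).$$

*Interpolation.* If $w_s(t)>0$, then

$$\sqrt n\,d(t,s)\le\sqrt n\,\hat d(t,T_J)+1+\Delta\le G+1.$$

Let $D'$ be the deviation in (F1) for the process $\epsilon(t)-\epsilon(s)$ and group $B$. For such $s$ we get $|\boldsymbol\epsilon_B(t)-\boldsymbol\epsilon_B(s)|\le G+1+D'$. As $\hat{\boldsymbol\epsilon}_B(t)$ is a convex combination of the corresponding $r(s)$,

$$\sup_t|\hat{\boldsymbol\epsilon}_B(t)-\boldsymbol\epsilon_B(t)|\le U(L+3G)+G+1+D'.$$

The right side has $L^p$ norm at most $CLp$. □

### 3.2 A Lower Bound for Local Estimators

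**Theorem 3.3.** *Let $\gamma>0$, $h\ge0$, $n\ge2$ and $\ell=n^{1/(2\gamma+2)}$. There exist $X$ and $\epsilon$, satisfying (G1) with $L=1$, with the following property. For any estimators $\hat\beta^1,\dots,\hat\beta^M$ of range $h$, with $M\le e^\ell$, there is a $\beta$ satisfying (G2) and (G3) such that*

$$\mathbb P\Big(\min_{m\le M}\|\hat\beta^m-\beta\|\ge40^{-\gamma}\,n^{-\gamma/(2\gamma+2)}\Big)\ge1-6e^{-\ell}.$$

The minimum is inside the probability. The bound therefore survives any selection of bandwidths or penalties from a grid of size at most $e^\ell$, whether by cross-validation on the whole curves or by an oracle.

The proof reduces to many tests that share one noise vector. Their errors are dependent, so a lower bound on each error probability is not enough. We must show that the tests cannot arrange to make their errors on the same rare values of the noise.

**Lemma 3.4.** *Let $\boldsymbol\xi,\mathbf Z_1,\dots,\mathbf Z_N$ be standard Gaussian vectors in $\mathbb R^n$ and $\theta_1,\dots,\theta_N$ uniform signs, all independent. Let $0<\tau_j\le\tau\le2^{-1/2}$. For any measurable maps $\psi_j:\mathbb R^n\times\mathbb R^n\to\{-1,1\}$,*

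$$\mathbb P\big(\psi_j(\mathbf Z_j,\ \boldsymbol\xi+\theta_j\tau_j\mathbf Z_j)=\theta_j\ \text{ for all }j\le N\big)\le6\,e^{n\tau^2}N^{-1/3}.$$

**Proof.** Let $q_j(x)$ be the error probability of the $j$th test given $\boldsymbol\xi=x$. We first show that, for every $\eta>0$,

$$\mu:=\mathbb P\big(q_j(\boldsymbol\xi)\le\eta\big)\le2\sqrt\eta\;e^{n\tau^2}. \tag{7}$$

Let $\varphi_s$ be the density of $N(0,sI_n)$. Put $f=\varphi_1\mathbf 1_{\{q_j\le\eta\}}$ and $f_\pm(y)=f(y\mp\tau_j\mathbf Z_j)$. A change of variable gives

$$\eta\mu\ge\int q_jf=\frac12\sum_\pm\mathbb E\int\mathbf 1_{\{\psi_j(\mathbf Z_j,y)\ne\pm1\}}f_\pm(y)\,dy\ge\frac12\,\mathbb E\int\min(f_+,f_-).$$

Let $H=\mathbb E\int\sqrt{f_+f_-}$. As in Le Cam's inequality (Tsybakov [2009, Ch. 2]), Cauchy–Schwarz yields

$$H^2\le\mathbb E\!\int\min(f_+,f_-)\cdot\mathbb E\!\int\max(f_+,f_-)\le2\eta\mu\cdot2\mu .$$

So $H\le2\sqrt\eta\,\mu$. On the other hand, $H$ is a square in $L^2(\mathbb R^n)$:

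$$H=\big\langle\sqrt f,\ \sqrt f*\varphi_{4\tau_j^2}\big\rangle_{L^2}=\big\|\sqrt f*\varphi_{2\tau_j^2}\big\|_2^2 .$$

We have $\sqrt{\varphi_1}=\varphi_2/\|\varphi_2\|_2$, $\ \varphi_2=\varphi_{2\tau_j^2}*\varphi_{2-2\tau_j^2}$ and $\|\varphi_s\|_2=(4\pi s)^{-n/4}$. Therefore

$$\mu=\big\langle\sqrt f,\sqrt{\varphi_1}\big\rangle_{L^2}=\frac{\big\langle\sqrt f*\varphi_{2\tau_j^2},\ \varphi_{2-2\tau_j^2}\big\rangle_{L^2}}{\|\varphi_2\|_2}\le\sqrt H\,(1-\tau_j^2)^{-n/4}.$$

Since $(1-\tau_j^2)^{-n/2}\le e^{n\tau^2}$, we obtain $\mu^2\le2\sqrt\eta\,\mu\,e^{n\tau^2}$, which proves (7).

By (7) and Markov's inequality, the probability that $q_j(\boldsymbol\xi)\le\eta$ for more than $N/2$ indices is at most $4\sqrt\eta\,e^{n\tau^2}$. Given $\boldsymbol\xi$, the successes of the tests are independent. Outside this event, all tests therefore succeed with conditional probability

$$\prod_j\big(1-q_j(\boldsymbol\xi)\big)\le e^{-N\eta/2}\le\frac2{N\eta}.$$

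Taking $\eta=N^{-2/3}$ finishes the proof. □

**Proof of Theorem 3.3.** Put $N=\lceil e^{9\ell}\rceil$ and $\sigma^2=1/(40\ell)$. Take disjoint intervals $I_j=[t_j-h,t_j+h]$, $1\le j\le N$. Take continuous functions $u_j\ge0$ with $\sum_ju_j=1$ on $\mathbb R$ and $u_j=1$ on $I_j$. Take $\rho\in C_0(\mathbb R)$ with $0<\rho\le1$ and $\rho=1$ on every $I_j$. For independent standard normal variables $\xi,Z_1,\dots,Z_N$ and for $\theta\in\{-1,1\}^N$, define

$$X=\sigma\rho\sum_jZ_ju_j,\qquad\epsilon=\xi\rho,\qquad\beta_\theta=v^\gamma\sum_j\theta_ju_j. \tag{8}$$

Here $v=\sigma^2\rho^2\sum_ju_j^2$ takes values in $(0,1]$. Jensen's inequality and $\mathbb Ee^{Z_j^2/4}=\sqrt2$ give

$$\mathbb E\max_{j\le N}Z_j^2\le4\log(\sqrt2N). \tag{9}$$

The right side is at most $40\ell$, so (G1)–(G3) hold with $L=1$.

On $I_j$ the sample curves are constant, with $\mathbf X=\sigma\mathbf Z_j$ and $\mathbf Y=\boldsymbol\xi+\theta_j\tau\mathbf Z_j$, where $\tau=\sigma^{2\gamma+1}$. The sign of $\hat\beta^m(t_j)$, with $\operatorname{sign}0=1$, is therefore a test of the form in Lemma 3.4. Since $\beta_\theta(t_j)=\theta_j\sigma^{2\gamma}$, all $N$ tests succeed if $\|\hat\beta^m-\beta_\theta\|<\sigma^{2\gamma}$.

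Now $\tau^2\le1/40$ and $n\tau^2=\ell^{2\gamma+2}(40\ell)^{-2\gamma-1}\le\ell$. For uniformly random $\theta$, the lemma and a union bound give

$$\mathbb P\Big(\min_m\|\hat\beta^m-\beta_\theta\|<\sigma^{2\gamma}\Big)\le6Me^{\ell}e^{-3\ell}\le6e^{-\ell}.$$

The same bound holds for at least one fixed $\theta$. Finally, $\sigma^{2\gamma}=40^{-\gamma}n^{-\gamma/(2\gamma+2)}$. □

### 3.3 Proof of Theorem 3.1

*Upper bounds.* Let $D=D(X)$ and $D_\pm=D(X\pm\epsilon)$, computed on the whole sample. Then

$$\sqrt{nv(t)}\le|\mathbf X(t)|+D. \tag{10}$$

The variables $X(t)\pm\epsilon(t)$ have the same variance, which is at most $2L^2$. The identity $4\langle\mathbf X,\boldsymbol\epsilon\rangle=|\mathbf X+\boldsymbol\epsilon|^2-|\mathbf X-\boldsymbol\epsilon|^2$ thus gives

$$S:=\sup_t|\langle\mathbf X(t),\boldsymbol\epsilon(t)\rangle|\le\tfrac14(D_++D_-)\big(2L\sqrt{2n}+D_++D_-\big).$$

By (F1), $\mathbb ES\lesssim\sqrt n$.

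Let $a\ge1$. Where $\chi_a<1$ we have $|\mathbf X|\le2a$, so (G3) and (10) give

$$\mathbb E\|(1-\chi_a)\beta\|\le n^{-\gamma}\,\mathbb E(2a+D)^{2\gamma}\lesssim(a^2/n)^\gamma .$$

Where $\chi_a>0$ we have $|\mathbf X|\ge a$. There $|\tilde\beta-\beta|\le\Omega_n/a$ and $|\beta^{LS}-\beta|\le S/a^2$. Using Theorem 3.2, we obtain

$$\mathcal R_n(\chi_a\tilde\beta)\lesssim\Big(\frac{a^2}n\Big)^\gamma+\frac1a,\qquad
\mathcal R_n(\chi_a\beta^{LS})\lesssim\Big(\frac{a^2}n\Big)^\gamma+\frac{\sqrt n}{a^2}.$$

The stated values of $a$ give the upper bounds in (i) and (ii).

For the ridge estimator,

$$\hat\beta_\lambda-\beta=\frac{\langle\mathbf X,\boldsymbol\epsilon\rangle-\lambda\beta}{|\mathbf X|^2+\lambda}. \tag{11}$$

By (G2), (G3) and (10), we have $|\beta|\le v^g\le(2|\mathbf X|^2/n)^g+(2D^2/n)^g$. Also $\lambda x^g/(x+\lambda)\le\lambda^g$ for $x\ge0$. Hence

$$\mathcal R_n(\hat\beta_\lambda)\lesssim(\lambda/n)^g+n^{-g}+\sqrt n/\lambda,$$

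which gives the upper bound in (iii).

*Lower bound in (i).* Let $\rho(t)=e^{-|t|}$ and $\sigma=n^{-1/(4\gamma+2)}$. With $Z,\xi$ independent standard normal, take

$$X=\sigma\rho Z,\qquad\epsilon=\rho^{2\gamma+1}\xi,\qquad\beta_\theta=\theta v^\gamma,\quad\theta\in\{0,1\}.$$

Both models are in $\mathcal M$, and $Y=\rho^{2\gamma+1}(\xi+\theta n^{-1/2}Z)$. The Kullback–Leibler divergence between the two laws of the sample is $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Every estimator therefore satisfies

$$\mathbb E_0\|\hat\beta-\beta_0\|+\mathbb E_1\|\hat\beta-\beta_1\|\ge\tfrac12\|\beta_1-\beta_0\|=\tfrac12n^{-\gamma/(2\gamma+1)}.$$

*Lower bound in (ii).* This follows from Theorem 3.3 with $M=1$.

*Lower bound in (iii).* It suffices to bound the middle quantity, which is at most the first. Put $\ell=n^{1/(2g+2)}$, $N=\lceil e^{9\ell}\rceil$ and $\sigma^2=1/(80\ell)$. Choose $t_j$, $u_j$ and $\rho$ as for (8), now with $0\le j\le N$ and $h=0$. Take

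$$X=\rho\Big(\tfrac12Z_0u_0+\sigma\sum_{j\ge1}Z_ju_j\Big),\qquad\epsilon=\xi\rho\,(1-u_0),\qquad\beta=v^\gamma .$$

By (9) this model is in $\mathcal M$. With probability tending to one, two things hold:

- $|\mathbf Z_j|^2\le2n$ for all $j$, because $\log N=o(n)$.
- $\langle\mathbf Z_j,\boldsymbol\xi\rangle\le-\sqrt{n\ell}$ for some $j\ge1$. Indeed $|\boldsymbol\xi|^2/n\to1$ in probability, and the minimum of the $N$ independent standard normal variables $\langle\mathbf Z_j,\boldsymbol\xi\rangle/|\boldsymbol\xi|$ is $-(1+o_P(1))\sqrt{18\ell}$.

On this event, evaluate (11) at that $t_j$ and at $t_0$. For every $\lambda>0$,

$$\|\hat\beta_\lambda-\beta\|\ge\max\Big\{\frac{\sqrt{n/80}+\lambda\sigma^{2\gamma}}{2n\sigma^2+\lambda},\ \frac{4^{-\gamma}\lambda}{n/2+\lambda}\Big\}.$$

If $\lambda\le2n\sigma^2$, the first term is at least $\sqrt5\,\ell/\sqrt n=\sqrt5\,\ell^{-g}$. If $\lambda>2n\sigma^2$, the first term is at least $\sigma^{2\gamma}/2$ and the second is at least $4^{-\gamma}\sigma^2$. In both cases the maximum is $\gtrsim\ell^{-g}=n^{-g/(2g+2)}$. □

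### 3.4 Comments about the Hypotheses

**Hypothesis (G1).** Moment bounds alone allow no uniform rate. In (8), take $h=\sigma=1$ and let the $Z_j$ be uniform on $\{-1,0,1\}$. Take $\beta(t)=(2/3)^\gamma\sum_j\theta_j(1-|t-t_j|)_+$. Every hypothesis holds except that $X$ is not Gaussian. For fixed $n$ and $N\to\infty$, with probability tending to one all the $X_i$ vanish on some $I_j$, and the sample then carries no information on $\theta_j$. The minimax risk over these models is thus at least $(2/3)^\gamma$ for every $n$.

**Hypothesis (G2).** The bound on $\|\beta\|$ is the only numerical information used to construct $\hat{\boldsymbol\epsilon}$. It enters in Step 1.

**Hypothesis (G3).** In the notation of Hilgert et al. [2015], $\gamma$ is the ratio $K_1/K_2$ of exponential decay rates or the ratio $r/s$ of polynomial ones. Their propositions require this ratio to exceed $2$, whereas Theorem 3.1 covers every positive value in the Gaussian case. For $\gamma\ge1$, the choice $\lambda_n=n^{3/4}$ is rate optimal among ridge estimators.

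### 3.5 Further Results

Theorem 3.2 also gives an estimator that does not use $\gamma$. For $\kappa>0$ let

$$\beta^*_\kappa(t)=\chi_\kappa(t)\,\operatorname{sign}(\tilde\beta(t))\Big(|\tilde\beta(t)|-\frac{\kappa}{|\mathbf X(t)|}\Big)_+ ,$$

again set to zero where $\chi_\kappa=0$.

**Corollary 3.5.** *Under (G1) and (G2), with probability at least $1-e^{1-c\kappa/L}$,*

$$|\beta^*_\kappa(t)-\beta(t)|\le\min\Big\{|\beta(t)|,\ \frac{3\kappa}{\sqrt{n\,v(t)}}\Big\}\qquad\text{for all }t\in\mathbb R. \tag{12}$$

*On this event, $\|\beta^*_\kappa-\beta\|\le(9\kappa^2/n)^{\gamma/(2\gamma+1)}$ for every $\gamma$ for which (G3) holds.*

**Proof.** Theorem 3.2 and (F1) give $\|\Omega_n+D\|_{L^p}\le CLp$. By Markov's inequality, $\Omega_n+D\le\kappa$ with the stated probability. Assume this event.

By (4), the interval $\tilde\beta(t)\pm\kappa/|\mathbf X(t)|$ contains $\beta(t)$. Its point nearest to $0$ lies between $0$ and $\beta(t)$, within $2\kappa/|\mathbf X(t)|$ of $\beta(t)$. Since $\beta^*_\kappa(t)$ is this point multiplied by $\chi_\kappa(t)\in[0,1]$, the error is at most $|\beta(t)|\le1$. This proves (12) when $\sqrt{nv(t)}\le3\kappa$.

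Otherwise (10) gives $|\mathbf X(t)|\ge\frac23\sqrt{nv(t)}\ge2\kappa$. Then $\chi_\kappa(t)=1$, and (12) follows again. The last claim follows by maximizing $\min\{v^\gamma,3\kappa/\sqrt{nv}\}$ over $v>0$. □

## 4 An Example

The model in Theorem 3.3 changes with $n$, and its variance is flat over a very long stretch of time. For pointwise estimators the gap already appears, up to logarithms, in one fixed model. The variance can be prescribed, for instance as $e^{-K_2|t|}$ or $(1+|t|)^{-s}$.

**Proposition 4.1.** *Let $\gamma>0$. Let $v$ be even, continuous, and strictly decreasing on $[0,\infty)$ from $v(0)=1$ to $0$. There exist $X$ and $\epsilon$ satisfying (G1) for some $L$, with $\mathbb E[X(t)^2]=v(t)$, such that the following hold.*

*(a) For every sequence of pointwise estimators $\hat\beta_n$, there is a $\beta$ satisfying (G2) and (G3) such that, almost surely for all large $n$,*
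$$\|\hat\beta_n-\beta\|\ge e^{-2\gamma}\,(54\,n\log^4n)^{-\gamma/(2\gamma+2)}.$$

*(b) For every $\beta$ satisfying (G2) and (G3), and with $\kappa=\log^2n$, almost surely for all large $n$,*
$$\|\beta^*_\kappa-\beta\|\le(9\,n^{-1}\log^4n)^{\gamma/(2\gamma+1)}.$$

**Proof.** Part (b) follows from Corollary 3.5 and the Borel–Cantelli lemma, for any pair satisfying (G1).

For (a), the time change $t\mapsto-\operatorname{sign}(t)\log v(t)$ is a homeomorphism of $\mathbb R$. It preserves the hypotheses, the norm and the class of pointwise estimators. So we may assume $v(t)=e^{-|t|}$.

For each $k\ge1$, place $N_k=\lceil\exp(e^k/k^2)\rceil$ equally spaced nodes in $[k,k+1)$, starting at $k$. Attach independent standard normal variables $Z_x$ to the nodes. Put $V(t)=Z_1$ for $t\le1$. Between consecutive nodes $x<y$, put

$$V(t)=Z_x\cos\Big(\frac\pi2\,\frac{t-x}{y-x}\Big)+Z_y\sin\Big(\frac\pi2\,\frac{t-x}{y-x}\Big).$$

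Let $X(t)=e^{-|t|/2}V(t)$ and $\epsilon(t)=\xi/(1+|t|)$, with $\xi$ an independent standard normal variable. Then $X$ has variance $v$. By (9),

$$\sum_{k\ge1}\mathbb E\sup_{[k,k+1]}X^2\le\sum_{k\ge1}8e^{-k}\log\big(\sqrt2(N_k+1)\big)<\infty .$$

Thus $X\in C_0(\mathbb R)$ almost surely, and (G1) holds for some $L$.

Attach independent uniform signs $\theta_x$ to the nodes. Extend them to a function $\theta(t)$ by linear interpolation, constant for $t\le1$, and put $\beta_\theta(t)=e^{-\gamma|t|}\theta(t)$. At a node $x\in[k,k+1)$, the data are equivalent to $(\mathbf Z_x,\ \boldsymbol\xi+\theta_x\tau_x\mathbf Z_x)$, where

$$\tau_x=(1+x)e^{-(\gamma+1/2)x}\le\tau:=3k\,e^{-(\gamma+1/2)k}.$$

Let $k=k_n$ be the least integer with $e^{(2\gamma+2)k}\ge54\,n\log^4n$. For large $n$ we have $k\le\log n$ and $\tau^2\le1/2$, and so $n\tau^2\le e^k/(6k^2)$. Apply Lemma 3.4 to the signs of $\hat\beta_n$ at the $N_k$ nodes of $[k,k+1)$. It gives

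$$\mathbb P\big(\|\hat\beta_n-\beta_\theta\|<e^{-\gamma(k+1)}\big)\le6\exp\Big(-\frac{e^k}{6k^2}\Big)\le6\exp\Big(-\frac{n^{1/(2\gamma+2)}}{6\log^2n}\Big).$$

This is summable in $n$. By the minimality of $k$, the quantity $e^{-\gamma(k+1)}$ is at least the bound in (a). The Borel–Cantelli lemma and Fubini's theorem now give (a) for almost every $\theta$. □

## 5 Conclusions

Over the Gaussian class (G1)–(G3), the worst-case uniform error of the ridge estimator is never of smaller order than $n^{-1/4}$. Replacing the ridge penalty by a cut-off gives $n^{-\gamma/(2\gamma+2)}$, and no local method does better. Reconstructing the noise from the whole curves gives the minimax rate $n^{-\gamma/(2\gamma+1)}$.

The lower bounds for local estimators use covariates that take very many independent values where their variance is small. We do not claim a polynomial gap for a covariate such as Brownian motion. We also make no claim about the computational cost of Step 2. An efficient implementation, and the case of curves observed with measurement error, are left for further research.
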